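# Combined causal effect estimators for discrete graphs with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuipers and Moffa (2025) showed that for a binary v-structure a linear combination of two causal effect estimators has lower variance than either. We determine when this happens for an identified effect in any discrete causal DAG, with or without hidden variables. The answer is a graphical condition on the ancestors of the outcome. When it holds, the marginalisation estimator cannot be improved at any sample size. When it fails, every consistent estimator can be improved by a linear combination, for all large sample sizes $N$ and almost all parameters. For smooth estimators the gain is at least of order $N^{-2}$, and we find the sharp constant. The results also hold under block randomisation.

## 1. Recap

For the binary v-structure $X\to Y\leftarrow Z$, Kuipers and Moffa (2022) compared the estimator $R$ from raw conditionals with the estimator $M$ that marginalises over $Z$. In their 2025 paper they computed the covariance $C[R,M]$ and showed that, for effects of $Z$ of order $N^{-1/2}$, it is generally below both variances. A combination $\alpha R+(1-\alpha)M$, with a weight depending on the parameters, then beats both.

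For larger graphs, efficiency has mainly been studied at leading order (Rotnitzky and Smucler, 2020; Henckel et al., 2022; Bhattacharya et al., 2022; Guo et al., 2023). That theory cannot see this improvement, because $M$ is already asymptotically efficient. For linear regression adjustment, Jiang et al. (2023) combine adjusted and unadjusted estimators when there are many regressors, and Kelley and Wager (2026) compare two adjustments at second order. Here we treat all identified effects in discrete graphs and compare against all estimators with the same mean.

**The model.** Each observed variable $v$ has levels $0,\dots,k_v-1$, with $k_v\ge2$. Hidden variables are roots of the DAG, which loses no generality when their state spaces are unrestricted (Evans, 2016). We give them finitely many levels, but enough that adding more does not change the polynomial equations satisfied by the observed distribution. This is possible because an increasing chain of irreducible varieties stabilises.

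The parameter $\theta$ collects all the probability tables, which are positive, and "almost every" refers to Lebesgue measure. We observe $N$ independent draws from the observed margin $p_\theta$, with empirical distribution $\hat p$. The target is
$$\psi=E[Y\mid \mathrm{do}(X=1)]-E[Y\mid \mathrm{do}(X=0)].$$
We assume that $X$ is an ancestor of $Y$ and that the algorithm of Tian and Pearl (2002) identifies $\psi$. Its output is a rational formula in the distribution of $\mathrm{An}(Y)$, the set of observed ancestors of $Y$, including $Y$.

## 2. A combined estimator

All vertex sets below consist of observed vertices, and $\mathrm{pa}$ denotes observed parents. Two vertices are *siblings* if they share a hidden parent. A set $W$ is *connected* if its members are joined by chains of siblings within $W$. The *districts* of a set are its maximal connected subsets. A *sink* of $W$ is a member with no child in $W$. We write $W^+=W\cup\mathrm{pa}(W)$.

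**Definition.** A set $S$ is *linked given $A$* if there is a connected set $W$, called a witness, such that $S\subseteq W^+$ and all sinks of $W$ lie in $S\cup A$. It is *linked* if this holds with $A=\emptyset$. The empty set counts as linked. An ancestral set $A$ is *inert* if every set linked given $A$ is linked.

Thus $A$ is inert when conditioning on it opens no new link. Without hidden variables, this says that no vertex of $A$ is the collider of a v-structure.

Fix a topological order with $\mathrm{An}(Y)$ first. Let $D_v$ be the district of $v$ among the vertices up to $v$, and put $B_v=D_v^+\setminus\{v\}$. The *marginalisation estimator* $M$ inserts
$$\prod_{v\in\mathrm{An}(Y)}\hat p(x_v\mid x_{B_v})$$
into the identifying formula. Any convention for empty cells may be used, provided it depends only on the counts in these tables.

For an estimator $T$, define the best possible gain
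$$\Delta_N(\theta)=V_\theta[T]-\min\{V_\theta[T'] : E_{\theta'}T'=E_{\theta'}T\text{ for all }\theta'\}.$$
We call $T$ *optimal* if $\Delta_N\equiv0$. We call it *smooth* if $T=f(\hat p)$, where $f$ is bounded, satisfies $f(p_\theta)=\psi(\theta)$, and is smooth near $p_\theta$ for almost every $\theta$. Adjustment formulae, other identifying formulae and maximum likelihood all give smooth estimators.

**Theorem 1.**

(a) If $\mathrm{An}(Y)$ is inert, then $M$ is optimal for every $N$.

(b) Otherwise, let $T_N$ be any consistent estimator of $\psi$. For every sufficiently large $N$ there is an estimator $T_N'$ with the same mean such that, for almost every $\theta$,
$$\min_\alpha V[\alpha T_N'+(1-\alpha)T_N]<\min(V[T_N],V[T_N']).$$

(c) In case (b), the function $\gamma$ in (3) below is positive almost everywhere. Every smooth estimator satisfies
$$\liminf_{N\to\infty}N^2\Delta_N(\theta)\ge\gamma(\theta)$$
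for almost every $\theta$, and for maximum likelihood $N^2\Delta_N(\theta)\to\gamma(\theta)$.

In the following examples $\leftrightarrow$ denotes a shared hidden parent.

| Graph | Set linked only given $\mathrm{An}(Y)$ | Case |
|---|---|---|
| V-structure: $X\to Y\leftarrow Z$ | $\{X,Z\}$ | (b) |
| Front door: $X\to Z\to Y$, $X\leftrightarrow Y$ | none | (a) |
| Napkin: $Z_1\to Z_2\to X\to Y$, $X\leftrightarrow Z_1\leftrightarrow Y$ | $\{Z_2,Y\}$ | (b) |
| $X\to Y\leftrightarrow Z$ | $\{X,Z\}$ | (b) |

The last row shows that, with hidden variables, the subgraph on $\mathrm{An}(Y)$ alone does not decide the question.

Section 3 reduces the theorem to finding a linear space of symmetries of the model. Section 4 computes this space from the graph.

## 3. Computing the covariance

This section uses only that $p_\theta>0$ and $\psi$ are polynomials on a bounded connected open parameter set, and that $p_\theta$ determines $\psi$. It therefore also covers other estimands and other polynomial models.

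### 3.1 Tilts

Let $I$ be the ideal generated by the homogeneous polynomials that vanish at every $p_\theta$. Let $I_N$ be its part of degree $N$, and let the cone $\mathcal M$ be its real zero set. For a function $g$ of the configuration $x$, put
$$\delta_g=\sum_x g(x)p(x)\frac{\partial}{\partial p(x)}.$$
At a positive $p\in\mathcal M$, define the tangent space
$$\mathcal T_p=\{g:(\delta_gF)(p)=0\text{ for all }F\in I\}.$$
It contains the constants and the derivative of $\log p$ along any curve in $\mathcal M$ through $p$.

Outside a proper algebraic set of parameters, $\mathcal M$ is nonsingular at $p_\theta$ and $\mathcal T_{p_\theta}$ is spanned by the constants and the scores. We call such $\theta$ *regular*. At a regular $\theta$, the efficient influence function $\phi$ is the score for which the derivative of $\psi$ in any direction with score $s$ equals $\langle\phi,s\rangle=E_\theta[\phi s]$.

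Define the space of *tilts*
$$\mathcal K=\bigcap_\theta\mathcal T_{p_\theta}.$$
Since $(\delta_gF)(p_\theta)$ is a polynomial in $\theta$, it is enough to check membership on a set of positive measure. A function $g$ is a tilt exactly when $\delta_g$ preserves $I$. Exponentiating on each $I_N$, this is equivalent to $p\mapsto pe^{tg}$ preserving $\mathcal M$ for all $t$. In particular,
$$\mathcal T_{pe^g}=\mathcal T_p\qquad(g\in\mathcal K).\tag{1}$$

### 3.2 Finite samples

By the criterion of Lehmann and Scheffé (1950), $T$ is optimal exactly when $C_\theta[T,U]\equiv0$ for all statistics $U$ with $E_\theta U\equiv0$. If $T$ is not a function of the count vector $m=N\hat p$, then $U=T-E[T\mid m]$ violates this. We may therefore take $T$ and $U$ to be functions of $m$. The mean of $U$ is given by the generating function
$$F_U(p)=\sum_m\binom Nm U(m)p^m .$$
Hence
$$T\text{ is optimal}\iff F_{TU}\in I_N\text{ whenever }F_U\in I_N.\tag{2}$$

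This algebraic view of optimality goes back to Bahadur (1957) and to Kagan and Palamodov (1967), who treated polynomial constraints on natural parameters. The moves between count vectors used below are in the spirit of Diaconis and Sturmfels (1998).

**Proposition 2.**

(a) Every function of the statistics $g\cdot m$, $g\in\mathcal K$, is optimal.

(b) If $\phi\notin\mathcal K$ at some regular $\theta$, the conclusion of Theorem 1(b) holds.

*Proof.* (a) We have $\delta_gp^m=(g\cdot m)p^m$. The operators $\delta_g$, $g\in\mathcal K$, preserve $I_N$, so $I_N$ is the sum of its intersections with their joint eigenspaces. Passing from $F_U$ to $F_{TU}$ multiplies each eigenspace by a scalar, which gives (2).

(b) Call a nonzero $F\in I_n$ a *circuit* if its set of exponent vectors is minimal under inclusion. Circuits span $I_n$. If $g$ is orthogonal to all differences of exponents within circuits, then $\delta_g$ multiplies each circuit by a scalar, so $g\in\mathcal K$. Hence finitely many such differences $\lambda_1,\dots,\lambda_r$ span a space containing the Euclidean complement $\mathcal K^\perp$.

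Suppose that $T_N$ is optimal. A circuit times a monomial is again a circuit, because $p_\theta>0$. If $F_U$ is a circuit of degree $N$, then (2) and minimality make $F_{T_NU}$ proportional to $F_U$. So $T_N$ is constant on its exponents. Consequently
$$T_N(m\pm\lambda_i)=T_N(m)$$
whenever all entries of $m$ exceed a constant independent of $N$.

At the given regular $\theta$, the means of a basis of $\mathcal K$ modulo constants have independent differentials. Their level set has as its scores all the scores orthogonal to $\mathcal K$ in $L^2(p_\theta)$. Since $\phi\notin\mathcal K$, the effect $\psi$ is not constant on this set. We can thus choose $\theta'$ with
$$p_{\theta'}-p_\theta\in\mathcal K^\perp,\qquad\psi(\theta')\ne\psi(\theta).$$

Choose an integer combination $\lambda$ of the $\lambda_i$ with $\lambda=N(p_{\theta'}-p_\theta)+O(1)$. If $|m-Np_\theta|\le\sqrt N$, we can pass from $m$ to $m+\lambda$ by steps $\pm\lambda_i$ while staying within $O(\sqrt N)$ of the segment from $Np_\theta$ to $Np_{\theta'}$. For large $N$, therefore, $T_N(m+\lambda)=T_N(m)$.

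Let $d$ be the number of configurations. There are order $N^{(d-1)/2}$ such vectors $m$. By Stirling's formula, $P_\theta(m)$ and $P_{\theta'}(m+\lambda)$ are both of order $N^{-(d-1)/2}$, uniformly over them. Consistency forces $T_N(m)$ to be close to $\psi(\theta)$, and $T_N(m+\lambda)$ close to $\psi(\theta')$, for all but a vanishing fraction of these $m$. This is a contradiction, so $T_N$ is optimal for only finitely many $N$.

For every other $N$, there is a $U$ with mean identically zero for which $C_\theta[T_N,U]$ is a nonzero polynomial in $\theta$. Put $T_N'=T_N+cU$, choosing $c\ne0$ so that $C_\theta[T_N',U]$ is also a nonzero polynomial. Almost everywhere neither polynomial vanishes. The variance of $T_N+\alpha cU$ is then stationary at neither $\alpha=0$ nor $\alpha=1$. ∎

### 3.3 Asymptotics

At a regular $\theta$, take an orthonormal basis $s_i$ of the scores and an orthonormal basis $e_j$ of the complement of $\mathcal T_{p_\theta}$ in $L^2(p_\theta)$. Let $\partial_i$ differentiate along the model in the direction with score $s_i$. Define
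$$\gamma(\theta)=\sum_{i,j}\langle\partial_i\phi,e_j\rangle^2 .\tag{3}$$

This is the statistical curvature in the direction of $\phi$, whose role at order $N^{-2}$ is classical (Efron, 1975; Amari, 1985). The difficulty is to know when it vanishes. Our argument for this combines the flatness of relative nullity leaves (Chern and Kuiper, 1952) with a rationality argument. Griffiths and Harris (1979) have an analogous result for Gauss maps in abelian varieties.

**Lemma 3.** For almost every $\theta$, $\gamma(\theta)=0$ implies $\phi\in\mathcal K$.

*Proof.* Near $p_\theta$, the set $\{\log p:p\in\mathcal M\}$ is a manifold with tangent spaces $\mathcal T_p$. Write it as the graph of a function $h$. The kernel $\mathcal K_p$ of the differential of $p\mapsto\mathcal T_p$ corresponds to $\{a:D^2h(a,\cdot)=0\}$. A tangent field has all its first derivatives tangent at $p$ exactly when its value lies in $\mathcal K_p$. So $\gamma(\theta)=0$ means that $\phi\in\mathcal K_{p_\theta}$. After excluding a proper algebraic set of parameters, $\mathcal K_p$ has constant dimension $k$ near $p_\theta$.

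*The fibres of $p\mapsto\mathcal T_p$ are affine in $\log p$.* Let $a,b$ be fields in the kernel of $D^2h$, and let $c$ be a constant vector. Differentiating $D^2h(a,b)=0$ along $c$ gives $D^3h(a,b,c)=0$. Differentiating $D^2h(a,c)=0$ along $b$ then gives $D^2h(\partial_ba,c)=0$. The fibres of $Dh$ are therefore locally affine, and $h$ is affine on them.

*Each $\mathcal K_p$ is a rational subspace.* By the previous step, the fibre through $p$ locally consists of the points $pe^g$ with $g\in\mathcal K_p$ small. It is also semialgebraic of dimension $k$, so any $k+1$ coordinates on it are algebraically dependent. Suppose that $k+1$ of the linear forms $g\mapsto g(x)$ on $\mathcal K_p$ were independent over $\mathbb Q$. Their exponentials would then be algebraically independent, since distinct monomials would be distinct exponential functions. Hence these forms span a $\mathbb Q$-space of dimension $k$, and $\mathcal K_p$ is defined by rational equations.

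There are countably many rational subspaces and $\mathcal K_p$ varies continuously, so it is locally constant. Thus $\mathcal K_{p_\theta}$ lies in the tangent spaces at an open set of parameters, and hence in $\mathcal K$. ∎

**Proposition 4.** For a smooth estimator and almost every $\theta$, $\liminf N^2\Delta_N\ge\gamma$. For maximum likelihood, $N^2\Delta_N\to\gamma$.

*Proof.* Put $p=p_\theta$ and $\mathbb Gg=\sqrt N\sum_x(\hat p(x)-p(x))g(x)$. Remainders below are bounded in every $L^q$, $q<\infty$, because $\hat p$ leaves a fixed neighbourhood of $p$ with exponentially small probability. We have
$$\Delta_N=\max_U \frac{C[T,U]^2}{V[U]},$$
over nonzero $U$ with mean identically zero, where an empty maximum is zero. Differentiating $E_\theta U=0$ shows that such a $U$ is uncorrelated with $\mathbb Gs$ for every score $s$.

Taylor expansion gives
$$T=\psi+N^{-1/2}\mathbb G(\phi+n)+N^{-1}Q+O(N^{-3/2}),$$
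where $n\perp\mathcal T_p$ and $Q$ is the quadratic form $\tfrac12D^2f$ evaluated at $\sqrt N(\hat p-p)$.

For $F\in I$, let $\widehat F$ be its unbiased estimator, obtained by replacing powers with normalised falling factorials of the counts. Then $\widehat F=F(\hat p)+F_1(\hat p)/N+O(N^{-2})$ for a polynomial $F_1$, and $\widehat F$ has mean identically zero. By the definition of $\mathcal T_p$, every function orthogonal to $\mathcal T_p$ is the gradient at $p$ of some $F\in I$. If $n\ne0$, taking gradient $n$ gives $\Delta_N\ge(\|n\|^2+o(1))/N$, which suffices.

Now let $n=0$. At almost every zero of a smooth function its derivative vanishes, so we may also assume $\partial_in=0$. Extend $e_j$ to a smooth normal field. Differentiating $Df[pe_j]=\langle n,e_j\rangle$ and $\langle\phi,e_j\rangle=0$ gives
$$D^2f[ps_i,pe_j]=-\sum_x\phi(x)\,\partial_i(pe_j)(x)=\langle\partial_i\phi,e_j\rangle .$$
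Thus $Q=Q_s+\Gamma+Q_e$, where $Q_s$ is quadratic in the $\mathbb Gs_i$, $Q_e$ is quadratic in the $\mathbb Ge_j$, and
$$\Gamma=\sum_{i,j}\langle\partial_i\phi,e_j\rangle\,\mathbb Gs_i\,\mathbb Ge_j .$$
The $\mathbb Gs_i$ and $\mathbb Ge_j$ converge, with all moments, to independent standard normals. So $V[\Gamma]$ and $C[Q,\Gamma]$ both tend to $\gamma$.

Choose $F^{(j)}\in I$ with gradient $e_j$ at $p$, and put
$$F(q)=\sum_{i,j}\langle\partial_i\phi,e_j\rangle\,F^{(j)}(q)\sum_xq(x)s_i(x).$$
Then $F\in I$ and $N\widehat F=\Gamma+F_1(p)+O(N^{-1/2})$. Taking means shows that $F_1(p)=0$. Hence $N^2C[T,\widehat F]$ and $N^2V[\widehat F]$ both tend to $\gamma$, which proves the lower bound.

For maximum likelihood, the implicit function theorem makes $f$ smooth near a regular point. The score equations make it constant on $p(1+e)$ for small $e\perp\mathcal T_p$. So $n=0$ and $Q_e=0$. Differentiating $E_\theta U=0$ twice along a curve with score $s$ shows that $U$ is uncorrelated with a statistic of the form $(\mathbb Gs)^2-\|s\|^2+O(N^{-1/2})$. Therefore
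$$C[T,U]=N^{-1}C[\Gamma,U]+O(N^{-3/2})V[U]^{1/2},$$
uniformly in $U$. The Cauchy–Schwarz inequality gives $N^2\Delta_N\le\gamma+o(1)$. ∎

### 3.4 Comparison for the v-structure

Write $\mu_{xz}=E[Y\mid X=x,Z=z]$ and $p_X=p(X=1)$. Here
$$\phi=\Big(\frac X{p_X}-\frac{1-X}{1-p_X}\Big)(Y-\mu_{XZ})+\mu_{1Z}-\mu_{0Z}-\psi .$$
The complement of the tangent space is spanned by $(X-EX)(Z-EZ)$. Only derivatives in the $\mu_{xz}$ contribute to (3), and they give
$$\gamma=\sum_{x,z}\frac{(1-p(x))(1-p(z))}{p(x)^2}\,\mu_{xz}(1-\mu_{xz}).$$
On this graph the gain corresponds to the familiar control variate estimator $R-\beta(\bar Z_1-\bar Z_0)$. Here $\bar Z_x$ is the mean of $Z$ in arm $x$, and $\beta=(1-p_X)(\mu_{11}-\mu_{10})+p_X(\mu_{01}-\mu_{00})$.

At fixed parameters with $\beta\ne0$, the best combination of $R$ and $M$ gains only
$$\frac{(V[M]-C[R,M])^2}{V[R-M]}=O(N^{-3}),$$
since the numerator is $O(N^{-4})$ and the denominator is of order $N^{-1}$. In the numerical example of Kuipers and Moffa (2025), with $N=100$, their combination lowers the variance by $1.2\times10^{-5}$. There $\gamma=187/144$, so the leading term of the best gain is $1.3\times10^{-4}$.

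## 4. Computing the tilts

Let $\mathcal F(S)$ be the space of functions of $x_S$. Let $\mathcal F^0(S)$ be the span of the products $\prod_{v\in S}g_v(x_v)$ whose factors have mean zero under the uniform distribution. For an ancestral set $A$, put
$$\mathcal H(A)=\sum_{D\text{ a district of }A}\mathcal F(D^+).$$
A vertex is *active* for a space of functions if some member of the space depends on it.

**Theorem 5.** The set $K$ of vertices active for $\mathcal K$ is the largest inert ancestral set. Moreover, $\mathcal H(A)\subseteq\mathcal K$ for every inert ancestral set $A$.

### 4.1 Kernels and linked sets

For a set $J$, let $q_J$ be the product of the tables of the vertices in $J$, averaged over the hidden variables. It is a function of $x_{J^+}$. We use two identities of Tian and Pearl (2002):

* **(K1)** If $v$ is a sink of $J$, then $q_{J\setminus\{v\}}=\sum_{x_v}q_J$.
* **(K2)** The kernel $q_J$ is the product of the $q_D$ over the districts $D$ of $J$, and $q_D=\prod_{v\in D}q_J(x_v\mid\text{earlier vertices of }J)$.

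Define $\mathcal M(J)$, $\mathcal T_p(J)$ and $\mathcal K(J)$ as in Section 3.1, for the submodel whose tables outside $J$ are uniform. We allow as many hidden levels as needed. The distributions of this submodel are proportional to $q_J$, and $\mathcal M(J)\subseteq\mathcal M$.

The operations in (K1) and (K2) are rational, with nonzero denominators at positive points. They therefore extend to the positive points of these varieties. Multiplying points of the $\mathcal M(D)$ over the districts of $J$ gives a point of $\mathcal M(J)$, since distinct districts use separate parameters. Each $\mathcal M(J)$ and $\mathcal K(J)$ is invariant under relabelling the levels of any variable.

The next lemma is essentially due to Evans (2018). We include a proof because we also need it at non-uniform points. Write $\mathbf 1$ for the uniform distribution.

**Lemma 6.**

(a) Suppose $S$ is linked with a witness $W\subseteq J$, and $\pi$ is a positive product distribution that is uniform outside $J$. If each $g_v$ has mean zero under $\pi$, then $\prod_{v\in S}g_v\in\mathcal T_\pi(J)$.

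(b) We have $\mathcal T_{\mathbf 1}=\bigoplus_{S\text{ linked}}\mathcal F^0(S)$, and $\dim\mathcal M=\dim\mathcal T_{\mathbf 1}$.

*Proof.* Put $G=\prod_{v\in S}g_v$. For $v\in W\setminus S$, choose a nowhere vanishing $g_v$ with mean zero. Every vertex of $W\setminus S$ or $S\setminus W$ has a child in $W$. Assign the factor $1/g_v$ or $g_v$, respectively, to one such child. This writes $G=\prod_{c\in W}h_c$, where $h_c$ is $g_c(x_c)$ times a function of $x_{\mathrm{pa}(c)}$.

Take a spanning tree of the sibling relation on $W$. For each edge $e$, let a common hidden parent carry an independent uniform sign $u_e$. Give $c\in W$ the table
$$\pi_c(x_c)\Big(1+\epsilon_ch_c\prod_{e\ni c}u_e\Big),$$
and give every other vertex its table from $\pi$. Averaging over the signs leaves $\pi(1+tG)$, with $t=\prod_c\epsilon_c$. This proves (a).

Several products $G_j$ can be treated at once, by using separate signs and adding the perturbations within each table. The result is a polynomial family
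$$\pi\Big(1+\sum_jt_jG_j+O(|t|^2)\Big).\tag{4}$$
Taking $\pi=\mathbf 1$ shows that $\dim\mathcal M$ is at least the dimension of the sum in (b), and that this sum lies in $\mathcal T_{\mathbf 1}$. Since $\dim\mathcal M\le\dim\mathcal T_{\mathbf 1}$, it remains to prove the reverse inclusion.

The $\mathcal F^0(S)$ are pairwise non-isomorphic irreducible representations of the relabelling group, so $\mathcal T_{\mathbf 1}$ is a sum of some of them. Suppose $S$ is not linked, and let $b$ be its last vertex. Starting from all vertices, repeatedly pass to the district of $b$ or delete a sink outside $S$. This ends at a connected set $W$ whose sinks lie in $S$. Hence some $a\in S$ is outside $W^+$.

The corresponding operations (K1) and (K2) send $p_\theta$ to $q_W$, which does not depend on $x_a$. Apply them instead to $1+tG$, for a nonzero product $G\in\mathcal F^0(S)$. Each returns a constant multiple of $1+tG$: we never sum out a vertex of $S$, and only $b$ has a non-uniform conditional. The result depends on $x_a$ at first order in $t$. So $G\notin\mathcal T_{\mathbf 1}$. ∎

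Call an ancestral set $A$ *flat* if every subset of $D^+$ is linked, for every district $D$ of $A$. The witnesses then lie in $A$, so (4) gives $\dim\mathcal M(A)\ge\dim\mathcal H(A)$. By (K2), $\mathcal M(A)$ lies in the Zariski closure of $\exp\mathcal H(A)$, which is irreducible of dimension $\dim\mathcal H(A)$. Thus
$$A\text{ flat}\implies\mathcal M(A)=\overline{\exp\mathcal H(A)}.\tag{5}$$

### 4.2 Inert sets give tilts

Let $A$ be ancestral and inert, so that it is also flat. We construct a second graph. For each district $E$ of $A$, let $N(E)$ be the set of its siblings outside $A$. Remove the edges from the hidden parents of $E$ to $N(E)$. Then give the vertices of $N(E)$ one new common hidden parent, and all of $E^+$ as observed parents. Let $\mathcal M'$ be the variety of the new graph.

Given $x_A$, the hidden parents of different districts $E$ are independent, and those of $E$ have a law depending only on $x_{E^+}$. The new hidden parent can carry one draw from this law for each value of $x_{E^+}$. Hence $\mathcal M\subseteq\mathcal M'$.

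Every set linked in the new graph is linked given $A$ in the old one. Indeed, a witness in the new graph lies either inside $A$, where nothing has changed, or outside $A$. In the second case, add to it each $E$ for which it meets $N(E)$. The enlarged set is connected in the old graph, covers the same parents, and has no new sinks outside $A$.

Since $A$ is inert, Lemma 6 gives $\dim\mathcal M'\le\dim\mathcal M$. Irreducibility then gives $\mathcal M'=\mathcal M$.

In the new graph, the margin of $A$ and the conditional distribution of the remaining variables have separate parameters. By (5), multiplication by $\exp\mathcal H(A)$ preserves $\mathcal M'$. Therefore $\mathcal H(A)\subseteq\mathcal K$.

### 4.3 Tilts give inert sets

**Lemma 7.** If a sink $s$ of $J$ is active for $\mathcal K(J)$, then $\mathcal F(\{s\}\cup\mathrm{pa}(s))\subseteq\mathcal K(J)$.

*Proof.* Fix a level $y_0$ of $s$ and a configuration $a$ of its observed parents. With a small probability, reset $s$ to $y_0$ whenever $x_{\mathrm{pa}(s)}=a$. This is a linear operation on $q_J$ that only changes the table of $s$, so it preserves $\mathcal M(J)$. At every positive $p\in\mathcal M(J)$ it gives the tangent vector
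$$1\{x_{\mathrm{pa}(s)}=a\}\Big[1\{x_s=y_0\}\sum_{y\ne y_0}\frac{p(y,x_{-s})}{p(y_0,x_{-s})}-1\{x_s\ne y_0\}\Big].$$

By relabelling invariance, a generic $g\in\mathcal K(J)$ has $g(y,x_{-s})\ne g(y_0,x_{-s})$ for all $y\ne y_0$ and all $x_{-s}$. Replace $p$ by $pe^{tg}$. By (1) the vector stays in $\mathcal T_p(J)$, and each ratio is multiplied by a nonconstant exponential in $t$. Distinct exponentials are linearly independent, so the constant term lies in $\mathcal T_p(J)$. Thus
$$1\{x_{\mathrm{pa}(s)}=a,\ x_s\ne y_0\}\in\mathcal K(J).$$
These indicators span the required space. ∎

**Lemma 8.** Let $A_0\subseteq A_1$ be initial segments of a topological order, with $A_0$ flat. Let $J\supseteq A_1$ satisfy $J=A_0\cup D$, where $D$ is a district of $J$. Suppose every sink of $A_1$ is active for $\mathcal K_1=\mathcal K(J)\cap\mathcal F(A_1)$. Then every $S\subseteq D^+$ that contains the sinks of $D$ outside $A_1$ is linked.

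*Proof.* We first show that $\mathcal F(\{v\})\subseteq\mathcal K(J)$ for each sink $v$ of $D$ lying in $A_1$. If $v$ is a sink of $A_1$, then it is a sink of $J$, and Lemma 7 applies. Otherwise $v$ has a child $w\in A_1\setminus D\subseteq A_0$. Define $B_w$ for the present order as in Section 2.

*The conditional of $w$ can be varied freely.* Take a positive $p\in\mathcal M(J)$. Its conditional for $w$ given the earlier vertices depends only on $x_w$ and $x_{B_w}$. Replace it by any other positive conditional of this form. By (5), the new margin of $A_0$ lies in $\mathcal M(A_0)$.

The district $E$ of $w$ in $J$ differs from $D$, so it is also a district of $A_0$. Its new kernel therefore lies in $\mathcal M(E)$. The other district kernels of $J$ are unchanged, so the modified point lies in $\mathcal M(J)$. It follows that, for every $z$,
$$1\{x_{B_w}=z\}\big(1\{x_w=1\}-p(x_w=1\mid x_{B_w}=z)\big)\in\mathcal T_p(J).\tag{6}$$

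*Some tilt changes this conditional.* The derivative of $p(x_w=1\mid x_{B_w}=z)$ along $pe^{tg}$ is the conditional covariance of $g$ and $1\{x_w=1\}$. This is a rational function of the tables. Take a shortest directed path in $A_1$ from $w$ to a vertex active for $\mathcal K_1$, possibly of length zero.

Let the vertices before $w$ be uniform, let $w$ be a fair coin on $\{0,1\}$, and let the path copy $w$. Make all other later vertices of $J$ constant. The two values of $w$ then produce configurations that differ in exactly one active vertex. By relabelling invariance, some $g\in\mathcal K_1$ has nonzero conditional covariance at these tables. It therefore has nonzero conditional covariance at almost all tables.

Subtract (6) at $p$ from (6) at $pe^{tg}$ and use (1). This gives $1\{x_{B_w}=z\}\in\mathcal T_p(J)$ at almost all tables, so $\mathcal F(B_w)\subseteq\mathcal K(J)$. Since $v\in B_w$, the first claim follows.

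Now let $L$ be the set of sinks of $D$ outside $S$. Then $L\subseteq A_1$, and $S\cup L$ is linked with witness $D$. Choose a positive product distribution $\pi$ that is non-uniform exactly on $L$. By the first claim and (1),
$$\mathcal T_\pi(J)=\mathcal T_{\mathbf 1}(J)\subseteq\mathcal T_{\mathbf 1}.$$
Apply Lemma 6(a) to $S\cup L$, with nonzero factors, choosing those on $L$ to have nonzero uniform mean. Their product has a nonzero component in $\mathcal F^0(S)$. By Lemma 6(b), $S$ is linked. ∎

**Proof of Theorem 5.** Put $A=\mathrm{An}(K)$ and order the vertices with $A$ first. We show that $A$ is inert.

*Step 1: every sink of each initial segment $J\subseteq A$ is active for $\mathcal K(J)$.* Summing out the vertices outside $A$ commutes with tilting. Hence $\mathcal K\subseteq\mathcal K(A)$, and the claim holds for $J=A$.

Suppose it holds for $J$, whose last vertex is $b$. A sink $v$ of $J\setminus\{b\}$ is a sink of $J$ or a parent of $b$. In either case Lemma 7 gives $\mathcal F(\{v\})\subseteq\mathcal K(J)$. These tilts commute with summing out $b$, so the claim holds for $J\setminus\{b\}$.

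*Step 2: $A$ is flat.* Induct upwards over initial segments $J\subseteq A$. Let $b$ be the last vertex of $J$ and $D$ its district. Apply Lemma 8 with $A_0=J\setminus\{b\}$ and $A_1=J$. It shows that all subsets of $D^+$ are linked. The other districts of $J$ are districts of $A_0$, so $J$ is flat.

*Step 3: $A$ is inert.* Let $S$ be linked given $A$, with witness $W$. If $S\subseteq A$, then $W\subseteq A$, and Step 2 shows that $S$ is linked.

Otherwise let $b\notin A$ be the last vertex of $S$. Then $b\in W$, since if it were only a parent of $W$ it would precede a sink in $S\cup A$. Starting with $J$ equal to all vertices, repeat the following operations until neither changes $J$:

* delete a sink of $J$ outside $S\cup A$;
* replace $J$ by the union of $A$ and the district of $b$ in $J$.

Both operations retain $W$. At the end $J=A\cup D$, where $D$ is the district of $b$. We have $S\subseteq D^+$, and the sinks of $D$ outside $A$ lie in $S$.

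On kernels, the first operation sums out a vertex outside $A$. By (K2), the second divides by the conditionals of the deleted vertices given all earlier vertices, which include $A$. Both commute with multiplication by a positive function of $x_A$. Hence $\mathcal K\subseteq\mathcal K(J)$, and Lemma 8 with $A_0=A_1=A$ shows that $S$ is linked.

By Section 4.2, every inert ancestral set is contained in $K$. Applying this to $A$ gives $K=A$ and completes the proof. ∎

**Proof of Theorem 1.** If $\mathrm{An}(Y)$ is inert, the indicators counted by $M$ lie in $\mathcal H(\mathrm{An}(Y))\subseteq\mathcal K$. Proposition 2(a) gives (a).

Ancestral subsets of inert sets are inert. So if $\mathrm{An}(Y)$ is not inert, then $K$ contains neither $Y$ nor a descendant of $Y$. Changing the table of $Y$ leaves the margin of $K$ unchanged, and the corresponding scores are orthogonal to $\mathcal K$.

The gradient of $\psi$ in this table is a nonzero polynomial, as is seen by letting a directed path from $X$ to $Y$ copy $X$. Hence $\phi\notin\mathcal K$ almost everywhere. Proposition 2(b) gives (b), and Lemma 3 with Proposition 4 gives (c). ∎

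**Checking the condition.** If all observed variables are ancestors of $Y$, it suffices to check that every pair within each $D^+$ is linked. Indeed, let $b$ be the last vertex of $S\subseteq D^+$. The witnesses of the pairs $\{a,b\}\subseteq S$ all contain $b$, so their union is a witness for $S$. Linked pairs are the densely connected pairs of Shpitser et al. (2018). The pruning in Lemma 6 retains every witness, so it tests each pair in polynomial time.

## 5. Conclusions

Linear combinations can improve every consistent estimator exactly when conditioning on the ancestors of the outcome opens a new link. In the front-door graph, for example, marginalisation is optimal at every sample size. In the napkin graph, no consistent estimator is optimal once $N$ is large. The gain there cannot be confined to higher orders: for smooth estimators it is at least of order $N^{-2}$ at almost every parameter.

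As for the v-structure, the best weight depends on the unknown parameters, and a fixed weight retains its advantage only near the parameter for which it was chosen. We have not addressed the cost of estimating it.

## Appendix A. Variances when $X$ is fixed

Let $X$ be binary, with no observed or hidden parents. Fix the number treated at $\xi N$, where $0<\xi<1$ and $N$ ranges over values for which $\xi N$ is an integer. Then Theorem 1 holds with $p_X=\xi$, where "almost every" refers to the remaining tables. We give the changes to the proofs.

**Finite samples.** The block design is the random design conditioned on the number treated, and this conditional law does not involve $p_X$. A statistic therefore has mean identically zero in the block design exactly when its extension by zero does in the random design. This gives Proposition 2(a).

Changing the table of $X$ shows that $\mathcal F(\{X\})\subseteq\mathcal K$. All exponents of a circuit thus have the same number treated, so the moves $\lambda_i$ preserve the design. Choose $\theta$ and $\theta'$ to differ only in the table of $Y$. The proof of Proposition 2(b) then applies with $d-2$ in place of $d-1$.

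**Asymptotics.** Changing $p_X$ is a tilt. By (1), it affects neither regularity nor the space $\mathcal K_p$ in Lemma 3. The gradient of $\psi$ in the table of $Y$ does not involve $p_X$ either. Hence $\gamma>0$ for almost all remaining tables when $p_X=\xi$.

The eigenspace decomposition in Proposition 2(a) shows that each $\widehat F$, $F\in I$, has mean zero conditionally on the number treated. Take the normalised score of $p_X$ as $s_1$. In the block design $\mathbb Gs_1=0$, while the other $\mathbb Gs_i$ and the $\mathbb Ge_j$ have the same limits as before. Since $s_1\in\mathcal K$, (1) gives $\langle\partial_1\phi,e_j\rangle=0$ for all $j$. The missing coordinate therefore contributes nothing to (3), and Proposition 4 holds with the same constant $\gamma$.
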